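# A Short Convergence Proof for an Evolutionary Strategy in Stochastic Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diouane, Lucchi and Patil (2022) gave a global convergence theorem for an evolutionary strategy that sees only estimates of its objective and constraints. Their analysis, like later analyses of related methods, rests on the expected decrease of a Lyapunov function. We give a short proof that uses no Lyapunov function and never bounds the error of an inaccurate estimate. It relies instead on the occurrence of long runs of accurate iterations. The variance condition, the Lipschitz gradient and the two inequalities coupling the parameters are no longer needed. The original proof takes the feasibility of certain trial points for granted. We state this as a hypothesis, and show by example that the printed theorem is false without it.

## 1 INTRODUCTION

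Evolutionary strategies (ES) minimize a function by sampling around the current point and recombining the best samples into a search direction. They require no derivatives, which makes them attractive in reinforcement learning, where the objective and the constraints are known only through simulation. The problem takes the form

$$
\min_x f(x)\quad\text{s.t.}\quad x\in\Omega=\{x\in\mathbb R^n : c_i(x)\le 0,\ i=1,\dots,r\}.
$$

Diouane, Lucchi and Patil (2022), referred to below as DLP, proposed an ES for this problem with a sufficient decrease test and a relaxed barrier. Their main result is Theorem 3 of that paper, stated formally as Theorem 8. It asserts that, almost surely, the step size vanishes along a subsequence on which the iterates converge to a point $X_*\in\Omega$. It further asserts that $\nabla f(X_*)^\top d\ge0$ for every limit $d$ of the corresponding directions that lies in the Clarke tangent cone.

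This note makes three contributions.

- We prove the convergence theorem by a counting argument and two textbook facts of probability. This replaces the Lyapunov function of DLP, their three lemmas on expected errors and increments, their drift theorem and their summability corollary.
- The proof covers the whole parameter range of DLP under fewer assumptions on the objective and the noise. Inaccurate estimates may be arbitrarily wrong.
- We identify a correction that the statement requires. DLP assert in their proof, without justification, that the trial points along the subsequence are eventually feasible. This does not follow from their assumptions, and their conclusion can fail when it does not hold (Section 4). We therefore prove the theorem with this premise made explicit.

## 2 RELATED WORK

**Globally convergent ES.** Sufficient decrease was brought to ES by Diouane et al. (2015a,b), who assumed exact function values. Extracting optimality conditions from unsuccessful iterations with vanishing steps, and the use of hypertangent directions, go back to direct search; see Audet and Dennis (2006). Our final passage to the limit is that classical argument.

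**Stochastic direct search.** Chen et al. (2018) analyzed a trust-region method through a weighted sum of the objective and the squared radius. Audet et al. (2019), Dzahini (2020) and DLP use such a Lyapunov function together with a variance condition.

The simplest related analysis that we know is that of Rinaldi et al. (2023), for unconstrained problems. It combines a lemma on tail bounds at random thresholds, a Lyapunov drift estimate, summability of powers of the step sizes and a Borel–Cantelli argument. Palmieri et al. (2026) follow the same plan. These analyses need the sufficient decrease constant to dominate a tail or moment constant of the noise. The assumptions of DLP do not imply this, since they allow a large variance when inaccurate estimates are rare.

**Random walk arguments.** Comparing the logarithm of the step size with a $\pm1$ walk is an idea of Bandeira et al. (2014), also used by Gratton et al. (2015) and by DLP. We borrow it. We also borrow a standard use of Lévy's zero–one law: an event that has infinitely many chances to occur, each with probability bounded below, does occur. We have not seen these two ideas combined to remove the Lyapunov analysis.

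## 3 METHOD

### 3.1 The framework

We recall the algorithm of DLP. Fix a starting point $X_0=x_0$, a step size $\Sigma_0=\sigma_0>0$, and constants $\gamma>1$ and $\kappa,\varepsilon_c,d_{\max}>0$. (The hypotheses of DLP also require $\gamma>1$, as they divide by $1-\gamma^{-2}$.)

> **Algorithm 1.** For $k=0,1,\dots$
>
> 1. Sample, rank and recombine offspring to obtain a direction $D_k$ with $\|D_k\|\le d_{\max}$. The trial point is $Y_k=X_k+\Sigma_kD_k$.
> 2. Let $F_k^0$, $F_k^1$ and $C_k^1$ be the estimates of $f(X_k)$, $f(Y_k)$ and $c(Y_k)$. The iteration is *successful* if
> $$C_k^1\le\varepsilon_c\Sigma_k\ \text{ componentwise}\qquad\text{and}\qquad F_k^1\le F_k^0-\tfrac\kappa2\Sigma_k^2 .$$
> 3. If it is successful, set $X_{k+1}=Y_k$ and $\Sigma_{k+1}=\gamma\Sigma_k$. Otherwise set $X_{k+1}=X_k$ and $\Sigma_{k+1}=\Sigma_k/\gamma$.

We call the two conditions in step 2 the barrier test and the decrease test. The way $D_k$ is produced plays no role below. The estimate $F_k^0$ may be carried over from an earlier iteration or computed afresh.

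### 3.2 Accuracy of the estimates

**Definition 1.** Given $\varepsilon_f>0$, iteration $k$ is *accurate* if the following event occurs:

$$
T_k=\big\{|F_k^0-f(X_k)|\le\varepsilon_f\Sigma_k^2\ \text{ and }\ |F_k^1-f(Y_k)|\le\varepsilon_f\Sigma_k^2\big\}.
$$

We write $\mathcal U$ for the random set of iterations that are both accurate and unsuccessful.

Let $\mathcal F_{k-1}$ be the $\sigma$-algebra of the history before iteration $k$. As in the proofs of DLP, $X_k$, $\Sigma_k$ and $T_0,\dots,T_{k-1}$ are $\mathcal F_{k-1}$-measurable.

### 3.3 Global convergence

Each of the following assumptions is made by DLP. The first is part of their problem statement, and the second is a hypothesis of their Corollary 2, which their main theorem inherits.

**Assumption 1.** The function $f$ is continuously differentiable.

**Assumption 2.** Almost surely, the sequence $\{X_k\}$ is bounded. The bound may be random.

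**Assumption 3.** There are $p\in(\frac12,1]$ and $\varepsilon_f\in(0,\frac\kappa4)$ such that $\mathbb P(T_k\mid\mathcal F_{k-1})\ge p$ for all $k$.

**Assumption 4.** Almost surely, $\|C_k^1-c(Y_k)\|_\infty\le\varepsilon_c\Sigma_k$ for all $k$.

**Existence of a converging subsequence.** All the probability in the analysis goes into one statement: accurate iterations are rejected at arbitrarily small step sizes. We use the convention $\inf\emptyset=+\infty$.

> **Theorem 1.** Under Assumptions 1–3, $\ \inf_{k\in\mathcal U}\Sigma_k=0$ almost surely.

**Optimality conditions for constrained problems.** We take $\Omega$ to be closed, as it is when $c$ is continuous. This serves only to place limits of feasible points in $\Omega$. A vector $d$ is *hypertangent* to $\Omega$ at $x\in\Omega$ if there is $\epsilon>0$ such that $y+tw\in\Omega$ whenever $y\in\Omega$, $\|y-x\|\le\epsilon$, $\|w-d\|\le\epsilon$ and $0<t<\epsilon$. When such vectors exist, the closure of the cone they form is the Clarke tangent cone.

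**Main convergence theorem.**

> **Theorem 2.** Under Assumptions 1–4, the following hold on an event of probability one.
>
> **(a)** There are an infinite set $K\subset\mathcal U$ and a point $X_*$ such that $\lim_{k\in K}\Sigma_k=0$ and $\lim_{k\in K}X_k=X_*$.
>
> **(b)** For any such $K$, let $d$ be the limit of $\{D_k\}$ along an infinite set $K'\subset K$. If
> $$Y_k\in\Omega\quad\text{for all large }k\in K',\tag{F}$$
> then $X_*\in\Omega$ and $\nabla f(X_*)^\top d\ge0$.
>
> **(c)** Condition (F) holds if $X_*$ is interior to $\Omega$. It also holds if $X_k\in\Omega$ for all $k\in K$ and $d$ is hypertangent to $\Omega$ at $X_*$.

Both theorems are proved in Appendix A.

**Remark about the statement.** Condition (F) is the property that DLP assert in the first paragraph of the proof of their Theorem 8. Their main text also announces a feasibility requirement, to be met through hypertangent directions, and part (c) makes this precise. Given (F), part (b) is their full conclusion and covers every Clarke tangent limit direction. Condition (F) is automatic for unconstrained problems and for their variant that projects trial points onto $\Omega$. As in DLP, the set $K$ depends on the realization.

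**Remark about the assumptions.** DLP also assume a Lipschitz gradient, a global lower bound on $f$, a variance condition, and two inequalities linking $p$, $\kappa$, $\gamma$, the variance constant and a Lyapunov weight. We use none of these. Their intermediate claim that the whole sequence $\{\Sigma_k\}$ tends to zero is not part of the main theorem, and we do not need it. Appendix B treats it separately.

## 4 TEST CASES

The first three examples show that (F) cannot be omitted, however $K$ is chosen. The fourth shows that $K$ cannot be an arbitrary convergent subsequence.

In all four, $x_0=0$, $\sigma_0=\kappa=1$, $\gamma=3/2$ and $\varepsilon_c=3$. The objective is $f(x)=(x^{(1)}-4)^2$, where $x^{(i)}$ denotes the $i$-th coordinate, and it is evaluated exactly. The directions are deterministic, which DLP allow: take a single offspring drawn from a point mass. Every assumption of DLP holds, with an arbitrarily small variance constant. So does their initial requirement that $x_0$ pass the barrier test, since $c(x_0)\le\varepsilon_c\sigma_0$.

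**Example 1: an infeasible limit.** Let $n=1$, $c(x)=3x$ and $D_k=1$, with exact constraint values. The first iteration succeeds, so $X_1=1$. From then on $c(Y_k)=3+3\Sigma_k>\varepsilon_c\Sigma_k$, and every trial point is rejected. Hence $X_*=1\notin\Omega$.

**Example 2: feasible iterates and a Clarke tangent direction.** Let $n=2$, $c(x)=x^{(2)}$, $D_k=(1,2^{-k})$ and $C_k^1=c(Y_k)+\varepsilon_c\Sigma_k$. Every trial point fails the barrier test, so $X_k=0\in\Omega$ for all $k$. The directions converge to the Clarke tangent vector $d=(1,0)$, yet $\nabla f(0)^\top d=-8$.

**Example 3: a feasible limit and a hypertangent direction.** Let $n=1$, $c(x)=3-x$ and $D_k=1$. Take $C_k^1=c(Y_k)$ when $3$ divides $k$, and $C_k^1=c(Y_k)+\varepsilon_c\Sigma_k$ otherwise. With $s_j=(2/3)^j$, induction on $j$ gives the following table. The successful steps pass the decrease test because $f'\le-2$ on $[0,3]$.

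| $k$ | $X_k$ | $\Sigma_k$ | $c(Y_k)$ | outcome |
|---|---|---|---|---|
| $3j$ | $3-3s_j$ | $s_j$ | $2s_j$ | successful |
| $3j+1$ | $3-2s_j$ | $3s_j/2$ | $s_j/2$ | unsuccessful |
| $3j+2$ | $3-2s_j$ | $s_j$ | $s_j$ | unsuccessful |

Thus $X_k\to3\in\Omega$. The vector $d=1$ is hypertangent there, yet $f'(3)d=-2$.

**Example 4: the choice of subsequence.** Remove the constraint from Example 3, and let $D_k=1$ when $3$ divides $k$ and $D_k=-1$ otherwise. The iterates and step sizes are unchanged. Along the multiples of $3$, the limit direction is $d=1$, and $f'(3)d=-2$.

## 5 CONCLUSION

The convergence theorem for this class of ES needs only accurate rejections at arbitrarily small step sizes. When the iterates are bounded, such rejections exist as soon as the estimates are accurate with a fixed probability above one half, whatever the size of the remaining errors. Feasibility is a separate matter, which the relaxed barrier does not guarantee.

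## A Main analysis

### A.1 Existence of a converging subsequence

**Auxiliary results.** We use two classical facts about a filtration $\{\mathcal F_k\}$ (Williams, 1991, Theorems 12.15 and 14.2).

- *Conditional law of large numbers.* If $T_k\in\mathcal F_k$ and $\mathbb P(T_k\mid\mathcal F_{k-1})\ge p>0$ for all $k$, then $\liminf_k\frac1k\sum_{j<k}\mathbf 1_{T_j}\ge p$ almost surely.
- *Lévy's zero–one law.* If $B\in\sigma(\bigcup_k\mathcal F_k)$, then $\mathbb P(B\mid\mathcal F_k)\to\mathbf 1_B$ almost surely.

**Proof of Theorem 1.** Put $\delta=\kappa/2-2\varepsilon_f>0$. An accurate successful iteration satisfies

$$
f(X_{k+1})\le f(X_k)-\delta\Sigma_k^2.\tag{1}
$$

Write $\Sigma_k=\sigma_0\gamma^{L_k}$. The integer $L_k$ rises by one after a success and falls by one otherwise. For an integer $m\ge1$, let $B_m$ be the event that

- $|f(X_k)|\le m$ for all $k$, and
- every accurate iteration with $|L_k|\ge m$ has $|L_{k+1}|=|L_k|-1$.

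By Assumptions 1 and 2, $\{f(X_k)\}$ is almost surely bounded. By (1), accurate iterations with large enough steps are then unsuccessful. If $\inf_{k\in\mathcal U}\Sigma_k>0$, accurate iterations with small enough steps are successful, so some $B_m$ occurs. It therefore suffices to fix $m$ and show that $\mathbb P(B_m)=0$.

*Almost surely on $B_m$, we have $|L_k|\le m$ infinitely often.* Since $p>1/2$, the law of large numbers gives $W_k:=\sum_{j<k}(2\cdot\mathbf 1_{T_j}-1)\to\infty$. Hence $|L_k|+W_k$ increases infinitely often. On $B_m$ it cannot increase at an iteration with $|L_k|\ge m$, because one of its two terms falls by one and the other rises by at most one.

*On $B_m$, no long run of accurate iterations starts at such an index.* Choose an integer $N$ with $(N/2-m)\,\delta\sigma_0^2\gamma^{-2m}>2m$. Suppose that $B_m$ occurs, that $|L_k|\le m$, and that iterations $k,\dots,k+N-1$ are all accurate. Then $L_k,\dots,L_{k+N}$ all lie in $[-m,m]$, so at least $N/2-m$ of these iterations are successful. By (1), each success lowers $f$ by at least $\delta\sigma_0^2\gamma^{-2m}$, and the other iterations leave it unchanged. Thus $f$ drops by more than $2m$, which is impossible on $B_m$.

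By Assumption 3 and the tower property, iterations $k,\dots,k+N-1$ are all accurate with probability at least $p^N$, given $\mathcal F_{k-1}$. Therefore

$$
\mathbb P(B_m\mid\mathcal F_{k-1})\le1-p^N\qquad\text{on }\{|L_k|\le m\}.
$$

Almost surely on $B_m$, this bound holds for infinitely many $k$, while its left side tends to $1$ by Lévy's law. Hence $\mathbb P(B_m)=0$. $\square$

### A.2 Optimality condition for constrained problems

**Proof of Theorem 2.** Fix a realization satisfying Assumptions 2 and 4 and the conclusion of Theorem 1.

(a) The step sizes are positive and their infimum over $\mathcal U$ is zero, so they tend to zero along an infinite subset of $\mathcal U$. The bounded iterates converge along a further infinite subset $K$.

(b) The directions are bounded, so $Y_k\to X_*$ along $K$, and (F) gives $X_*\in\Omega$. For large $k\in K'$, Assumption 4 and (F) give $C_k^1\le c(Y_k)+\varepsilon_c\Sigma_k\le\varepsilon_c\Sigma_k$. The iteration thus passes the barrier test and, being unsuccessful, fails the decrease test. Since it is accurate,

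$$
\frac{f(X_k+\Sigma_kD_k)-f(X_k)}{\Sigma_k}>-\Big(\frac\kappa2+2\varepsilon_f\Big)\Sigma_k.\tag{2}
$$

By the mean value theorem and the continuity of $\nabla f$, the left side tends to $\nabla f(X_*)^\top d$ along $K'$. The right side tends to zero.

(c) The first case follows from $Y_k\to X_*$. For the second, apply the definition of a hypertangent vector with $y=X_k$, $t=\Sigma_k$ and $w=D_k$. $\square$

## B What the variance condition adds

This appendix is not used above. It shows that restoring the variance condition gives convergence of the whole step size sequence, and lets $K$ contain inaccurate unsuccessful iterations as well. The argument is the usual one, and its treatment of the errors follows Rinaldi et al. (2023, Lemma 3.2).

We take $\varepsilon_f\le\kappa/8$ here, which is what the inequality $2\varepsilon_f-\kappa/2\le-\kappa/4$ in Lemma 5 of DLP requires. The bound on $\varepsilon_v$ below follows from the two inequalities in their Theorem 1.

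**Proposition 3.** Let Assumptions 1–4 hold with $\varepsilon_f\le\kappa/8$, and let $f\ge f_{\rm low}$. Suppose that, given $\mathcal F_{k-1}$, the errors $F_k^0-f(X_k)$ and $F_k^1-f(Y_k)$ have second moments at most $\varepsilon_v^2\Sigma_k^4$, where $\varepsilon_v\sqrt{1-p}\le\kappa/(16\gamma^2)$. Then, almost surely, $\Sigma_k\to0$, and parts (b) and (c) of Theorem 2 hold for every infinite set $K$ of unsuccessful iterations along which $X_k$ converges.

**Proof.** Let $R_k$ be the sum of the two absolute errors, and let $I_k$ be the indicator of success. Then

$$
f(X_{k+1})-f(X_k)\le-\tfrac\kappa4I_k\Sigma_k^2+R_k\mathbf 1_{T_k^c}.
$$

For each fixed $k$, the variables $\Sigma_k$ and $f(X_k)$ are bounded, so we may take expectations. Put $u_k=\mathbb E\,\Sigma_k^2$. The conditional Cauchy–Schwarz inequality and the step size rule give, respectively,

$$
\mathbb E\big[R_k\mathbf 1_{T_k^c}\big]\le\frac{\kappa\,u_k}{8\gamma^2},\qquad
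\mathbb E\big[I_k\Sigma_k^2\big]=\frac{u_k}{\gamma^2+1}+\frac{u_{k+1}-u_k}{\gamma^2-\gamma^{-2}}.
$$

Summing over $k<M$, we obtain

$$
\frac\kappa4\Big(\frac1{\gamma^2+1}-\frac1{2\gamma^2}\Big)\sum_{k<M}u_k\le f(x_0)-f_{\rm low}+\frac{\kappa\sigma_0^2}{4(\gamma^2-\gamma^{-2})}.
$$

The coefficient on the left is positive, so $\sum_ku_k<\infty$. Also $\mathbb E[(R_k/\Sigma_k)^2]\le4\varepsilon_v^2u_k$. Hence $\Sigma_k$ and $R_k/\Sigma_k$ are almost surely square summable, and both tend to zero. The proof of Theorem 2 now applies with $R_k/\Sigma_k$ in place of $2\varepsilon_f\Sigma_k$ in (2). $\square$
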